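\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem{algo}{Algorithm}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}

\title{The Breakdown Point of Deterministic Facility Location\\
with MAC Advice Is Two Thirds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility location mechanism with ``mostly approximately correct'' (MAC) advice has two unreliable sources of information: predicted agent locations, a $\delta$-fraction of which are arbitrary, and reports from strategic agents. We determine how much corruption a deterministic strategyproof mechanism can survive by combining them.

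For $k$-facility location in general metric spaces, with clusters that each contain a $\beta$-fraction of the $n$ agents, we prove that the optimal approximation ratio is
\[
1+\Theta\Big(\frac{\delta}{2\beta-3\delta}\Big)\quad\text{if }\delta<\tfrac23\beta,
\qquad\text{and}\qquad \Omega(\beta n)\quad\text{if }\delta\ge\tfrac23\beta .
\]
This holds for every $k$, with absolute constants. The previous guarantee required $\delta<\beta/(2k+2)$, and no rule that ignores the reports can pass $\beta/2$. In particular, one facility can be located truthfully within a constant factor in any metric space even if $66\%$ of the predictions are adversarial.

We also settle the open problem of Barak, Gupta and Talgam-Cohen on two facilities on a line without balancedness. The optimal deterministic ratio is $\Theta(1+\delta n)$, so no fixed $\delta>0$ allows a constant.
\end{abstract}

\section{Introduction}

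Mechanism design with predictions asks how far a forecast of the agents' private information can relax the limits imposed by incentives \cite{ABGOT,XL}. Facility location is its standard test case. There are $n$ agents in a metric space, a mechanism opens $k$ facilities, and each agent pays its distance to the nearest one. The aim is to approximate the least total cost while making truthful reports a dominant strategy. Deterministic mechanisms without predictions do this badly. Their ratio is linear in $n$ already for one facility on a circle \cite{SV} and for two facilities on a line \cite{LSWZ,FT}.

\paragraph{MAC advice.}
Barak, Gupta and Talgam-Cohen \cite{BGT} give the mechanism a predicted location for every agent, and allow a $\delta$-fraction of these predictions to be arbitrarily wrong. When every cluster of the benchmark solution has at least $\beta n$ agents, they obtain a deterministic ratio of $1+4k\delta/(\beta-(2k+2)\delta)$ in any metric space, provided that $\delta<\beta/(2k+2)$. Their mechanism applies a robust estimator to the predictions. It is strategyproof because it never reads the reports.

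\paragraph{What the reports add.}
Robust estimators break down once the corrupted points can pass for a genuine cluster. A mechanism has another resource, since it can ask the agents.

\begin{example}[A wrong majority]\label{ex}
Let $k=1$ and $\delta=0.65$. The predictions place $40\%$ of the agents at $a$, $35\%$ at $b$ and $25\%$ at $c$. It is possible that everyone lives at $a$, and also that everyone lives at $b$. Hence no estimator has a finite ratio. It is not possible that everyone lives at $c$, and a vote between $a$ and $b$ is strategyproof.
\end{example}

The prospect of using reports to tell good predictions from bad ones is a central motivation of \cite{BGT}. It leads to two questions, the second of which is the first open problem posed there.

\begin{question}\label{q1}
How much corruption can a deterministic strategyproof mechanism tolerate, and what is the best ratio up to that point?
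\end{question}

\begin{question}[\cite{BGT}]\label{q2}
Without balancedness, can MAC advice give a deterministic mechanism a constant ratio for two facilities on a line?
\end{question}

We answer both, with upper and lower bounds that match up to absolute constants.

\subsection{Our Model}

We use the model of \cite{BGT}, except that $\delta$ may exceed $1/2$. We write $r=\delta n$ for the number of wrong predictions and $m=\beta n$ for the minimum cluster size. Our mechanisms are strategyproof whatever the predictions are, and their cost is guaranteed when at most $r$ predictions are wrong. Balancedness is a condition on the benchmark. We do not require it of the output. As in \cite{BGT}, we first take the remaining predictions to be exact, and treat an additive error $\varepsilon$ afterwards.

\subsection{Our Results}

Our main result answers Question~\ref{q1} for general metric spaces.

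\begin{theorem}[Main theorem]\label{main}
Let $km\le n$, with $m=n$ if $k=1$.
\begin{enumerate}
\item[(a)] If $r<2m/3$, then every metric space admits a deterministic, anonymous, group-strategyproof mechanism with approximation ratio at most
\[
1+105\cdot\frac{r}{2m-3r}.
\]
\item[(b)] There is a finite metric space in which every deterministic strategyproof mechanism has approximation ratio at least
\[
1+\frac1{42}\cdot\frac{r}{2m-3r}\quad\text{if }4\le r<\frac{2m}3,
\qquad\text{and}\qquad \frac{m}{36}\quad\text{if }r\ge\frac{2m}3 .
\]
\end{enumerate}
\end{theorem}

Three further results accompany it.

\begin{enumerate}
\item For \emph{rules that ignore the reports}, the threshold is exactly $\delta=\beta/2$ (Proposition~\ref{half}). Strategic reports therefore raise the breakdown point from one half of the smallest cluster to two thirds of it, for every $k$.

\item The threshold $2\beta/3$ is reached by \emph{a single mechanism that does not know $\delta$} (Theorem~\ref{upper}). At the price of a constant factor, it runs in polynomial time in finite metric spaces, even when $k$ is part of the input.

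\item For \emph{two facilities on a line without balancedness}, the optimal deterministic ratio lies between $\lfloor (r-1)/2\rfloor$ and $48r+7$ (Theorems~\ref{linelower} and~\ref{lineupper}). The answer to Question~\ref{q2} is thus negative. The advice replaces the number of agents in the classical linear bound by the number of wrong predictions. Our proof also establishes a conjecture of Qin, Fang and Liu \cite{QFL} on the second facility location problem (Corollary~\ref{second}).
\end{enumerate}

Another direction proposed in \cite{BGT} is to exploit the matching between predictions and reports. Our lower bounds allow a mechanism to use this matching, while our mechanisms ignore it. In these deterministic problems, it therefore changes neither the threshold nor the order of the ratios just described.

\subsection{Our Techniques}

\paragraph{A shortlist with one spare location.}
We solve $k$-medians on the predictions while discarding $\lfloor 2m/3\rfloor$ outliers. This can miss only one true cluster. If $r<2m/3$, the correct predictions of a missed cluster form a majority \emph{of the outliers}, so the $1$-median of the outliers recovers it. We obtain $k+1$ locations of which some $k$ are good. The agents then remove one location by a known strategyproof vote \cite{CLW}.

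\paragraph{An impossibility within the error budget.}
The lower bound uses the Gibbard--Satterthwaite theorem, but two obstacles prevent a direct application. First, the points that we add to give agents arbitrary preferences are also possible facility locations. We arrange the distances so that a mechanism which ever selects such a point must keep selecting it when almost all agents gather elsewhere. Second, about a third of the cluster must stay at its predicted locations. Otherwise the cost guarantee lapses, and the mechanism may borrow facilities from other clusters. We show that fixing \emph{any} third leaves at most two outcomes. A six-point configuration then supplies a particular third that leaves three.

\paragraph{Two groups that cannot both dictate.}
On the line, we show that a ratio below $t$ forces a facility to follow a group of $t$ mispredicted agents exactly. Two such groups and one distant agent give a contradiction.

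\subsection{Related Work}

\paragraph{Facility location with predictions.}
The topic originates with Agrawal et al.\ \cite{ABGOT} and Xu and Lu \cite{XL}. Lu, Luo and Zhang \cite{LLZ} show that a deterministic two-facility mechanism on the line whose ratio is bounded for \emph{all} predictions has ratio $\Omega(n)$ even for perfect ones. This does not answer Question~\ref{q2}, because a MAC mechanism promises nothing beyond its error budget. Indeed, Theorem~\ref{lineupper} gives ratio $o(n)$ whenever $r=o(n)$. Barak \cite{Barak} uses randomization to improve the single-facility MAC guarantee in the plane.

\paragraph{Facility location without predictions.}
The optimal deterministic ratio for two facilities on a line is $n-2$ \cite{PT,FT}. Our results on the line use two ideas of Lu et al.\ \cite{LSWZ}: moving co-located agents as a group, and deterring lies by placing a facility beyond the farthest agent. Qin, Fang and Liu \cite{QFL} apply the latter when one facility is fixed. For the social cost they prove deterministic bounds of $1.5$ and $n$, and conjecture a linear lower bound. Randomization gives constant ratios for two facilities \cite{LSWZ,MP} and for three on the line \cite{AMS,Jia}. Realizing arbitrary rankings in a metric space in order to apply the Gibbard--Satterthwaite theorem is an established method; see, for example, \cite{KV}, where facilities are confined to given candidates.

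\paragraph{Robust estimation.}
The breakdown point $1/2$ of the geometric median is classical \cite{LR}, and its quantitative form in \cite{BGT} is an ingredient of our shortlist. Clustering with outliers was introduced in \cite{CKMN}. Returning several candidates when corruptions dominate is the idea of list-decodable learning \cite{CSV}. Dmitriev et al.\ \cite{Dm} study it for mixtures whose small components are outnumbered by outliers. Our application has no distributional assumptions, and needs a list of size $k+1$.

\section{Preliminaries}

Let $(V,d)$ be a metric space. We assume that the minima defining our estimators are attained, as they are in finite spaces and in $\R^d$. For a profile $X=(x_1,\dots,x_n)\in V^n$ and a finite set $F\subseteq V$, let $\cost(X,F)=\sum_i d(x_i,F)$.

\subsection{Predictions and Benchmarks}

The advice is a profile $P=(p_1,\dots,p_n)$. Agent $i$ is \emph{correct} if $p_i=x_i$. We say that $P$ is \emph{$r$-accurate} for $X$ if all but at most $r$ agents are correct. Throughout, $m\ge1$ and $0\le r\le n$ are integers.

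\begin{definition}[Balanced optimum \cite{BGT}]
Centers $g_1,\dots,g_k$ are \emph{$m$-balanced} for $X$ if the agents can be assigned to nearest centers so that each center receives at least $m$ agents. The least cost of such centers is $\OPT_m(X)$.
\end{definition}

Centers may coincide, so this is well defined when $km\le n$. For $k=1$ the only cluster contains everyone, and we set $m=n$.

\subsection{Mechanisms}

A mechanism maps reports and predictions to at most $k$ facilities. It is \emph{strategyproof} if, for all predictions and all reports of the others, no agent can reduce its distance to the nearest facility by lying. It is \emph{group-strategyproof} if no coalition has a joint lie that strictly benefits all its members. It has \emph{ratio} $\rho$ if its cost is at most $\rho\cdot\OPT_m(X)$ whenever $P$ is $r$-accurate for $X$. In Section~\ref{line} the benchmark is the unconstrained optimum instead.

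\begin{theorem}[Gibbard \cite{Gib}, Satterthwaite \cite{Sat}]\label{GS}
Let a deterministic strategyproof rule select one of finitely many alternatives for every profile of strict rankings of finitely many voters. If its range has at least three elements, then some voter always receives its favorite element of the range.
\end{theorem}

\section{Robustness of Location Estimators and Shortlists}

In this section $P$ is $r$-accurate for $X$, and $I$ is the set of correct agents. In Sections~\ref{s:trim} and~\ref{s:list} we fix any points $g_1,\dots,g_k$ and any partition $C_1,\dots,C_k$ of the agents with all $|C_j|\ge m$. Write $g(i)=g_j$ for $i\in C_j$, and $W=\sum_i d(x_i,g(i))$. One may take $W=\OPT_m(X)$.

Given a finite set $S$, select a point of $S$ nearest to each $g_j$. The resulting set $F\subseteq S$ has at most $k$ points and satisfies
\begin{equation}\label{snap}
\cost(X,F)\le W+\sum_{j=1}^k |C_j|\,d(g_j,S).
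\end{equation}

\subsection{The Breakdown Point of Estimators}\label{s:trim}

\begin{definition}
A \emph{$z$-trimmed solution} is a pair $(T,O)$, where $T$ is a set of at most $k$ points and $O$ is a set of exactly $z$ agents, that minimizes $\sum_{i\notin O}d(p_i,T)$.
\end{definition}

Suppose that $z\ge r$. The centers $g_j$, together with an outlier set containing all incorrect agents, show that this minimum is at most $W$. Put
\[
U_j=(C_j\cap I)\setminus O,\qquad w_j=\sum_{i\in U_j}\big(d(x_i,g_j)+d(p_i,T)\big).
\]
The triangle inequality and the bound on the minimum give, respectively,
\begin{equation}\label{trim}
|U_j|\,d(g_j,T)\le w_j
\qquad\text{and}\qquad
\sum_{j=1}^k w_j+\sum_{i\in O}d(x_i,g(i))\le 2W.
\end{equation}

\begin{proposition}\label{half}
If $r<m/2$, the centers of an $r$-trimmed solution have ratio at most $1+2m/(m-2r)$. If $r\ge m/2$, no rule that depends only on $P$ has a finite ratio, even on the line.
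\end{proposition}

\begin{proof}
For $z=r<m/2$ we have $|U_j|\ge |C_j|-2r\ge |C_j|(m-2r)/m$. Now apply \eqref{snap} and \eqref{trim}.

For $r\ge m/2$, predict $\lfloor m/2\rfloor$ agents at $0$ and $\lceil m/2\rceil$ at $1$. Predict the others at $2,\dots,k$, with at least $m$ at each point. The first $m$ agents may all be at $0$, or all at $1$, with everyone else correct. Both profiles have optimum zero, and no $k$ facilities have cost zero on both.
\end{proof}

\subsection{The Robustness of a Shortlist with $k+1$ Locations}\label{s:list}

\begin{algo}[\textsc{Shortlist}]\label{a:list}
The input is $P$, $k$ and $m$.
\begin{enumerate}
\item Compute a $z$-trimmed solution $(T,O)$ for $z=\lfloor 2m/3\rfloor$.
\item Compute a point $q\in V$ minimizing $\sum_{i\in O}d(p_i,q)$.
\item Return $S=T\cup\{q\}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{list}
Let $r<2m/3$ and $\lambda=\max\{1,\,m/(2m-3r)\}$. The shortlist $S$ contains a set $F$ of at most $k$ points with $\cost(X,F)\le(1+6\lambda)W$.
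\end{theorem}

\begin{proof}
Since $r\le z$, the inequalities \eqref{trim} apply. Moreover, $\sum_j|C_j\setminus U_j|\le r+z\le 2z$. Number the clusters so that $|C_1\setminus U_1|$ is largest. For $j\ge2$ we then have $|C_j\setminus U_j|\le z\le\frac23|C_j|$, and hence
\begin{equation}\label{others}
|C_j|\,d(g_j,S)\le 3w_j .
\end{equation}

For the first cluster, let $Q=C_1\cap I\cap O$ and $w_0=\sum_{i\in Q}d(x_i,g_1)$. As in the $1$-median argument of \cite{BGT}, the optimality of $q$ and the triangle inequality give
\[
0\ge\sum_{i\in O}\big(d(p_i,q)-d(p_i,g_1)\big)
\ge |Q|\,d(q,g_1)-2w_0-(z-|Q|)\,d(q,g_1).
\]
Therefore $(2|Q|-z)\,d(g_1,S)\le 2w_0$; this is trivially true if the coefficient is negative. Also $2|U_1|\,d(g_1,S)\le 2w_1$. Adding the two inequalities and using $|Q|+|U_1|\ge|C_1|-r$, we get
\[
(2|C_1|-2r-z)\,d(g_1,S)\le 2(w_0+w_1).
\]
Since $|C_1|\ge m$, the coefficient on the left is at least
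\[
|C_1|\Big(2-\frac{2r+z}{m}\Big)\ge |C_1|\cdot\frac{2(2m-3r)}{3m}.
\]
Thus $|C_1|\,d(g_1,S)\le3\lambda(w_0+w_1)$. By \eqref{trim}, $\sum_{j=0}^k w_j\le2W$. Together with \eqref{others}, this yields $\sum_j|C_j|\,d(g_j,S)\le6\lambda W$, and \eqref{snap} finishes the proof.
\end{proof}

\subsection{The Robustness of Balanced $k$-Medians, Independently of $k$}

For small $r$ we need a ratio close to $1$. The estimator of \cite{BGT} provides it. We follow their analysis, but average over whole clusters rather than intersections of clusters, which removes the dependence on $k$.

\begin{lemma}\label{small}
Let $r<m/3$, and let $H$ be an optimal $(m-r)$-balanced solution for $P$. Then
\[
\cost(X,H)\le\Big(1+\frac{4r}{m-3r}\Big)\OPT_m(X).
\]
\end{lemma}

\begin{proof}
Let $G$ attain $\OPT_m(X)$, and let $h$ be the Hausdorff distance between $G$ and $H$. Then $|d(v,G)-d(v,H)|\le h$ for all $v$. Put $Y_G=\sum_{i\in I}d(x_i,G)$ and $Y_H=\sum_{i\in I}d(x_i,H)$. Every center of either solution serves at least $m-2r$ correct agents. Summing the triangle inequality over these agents, for a center that attains $h$, gives $(m-2r)h\le Y_G+Y_H$.

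The solution $G$ is $(m-r)$-balanced for $P$, so $\cost(P,H)\le\cost(P,G)$. Hence $Y_H\le Y_G+rh$, and so $h\le 2Y_G/(m-3r)$. Finally,
\[
\cost(X,H)\le Y_H+\sum_{i\notin I}d(x_i,G)+rh\le\OPT_m(X)+2rh,
\]
and $Y_G\le\OPT_m(X)$.
\end{proof}

\section{Deterministic Mechanism Design in General Metric Spaces}

\subsection{The Mechanism}

We pass the shortlist to the Min-Projection-Distance rule of Chen, Li and Wang \cite{CLW}. They show that this rule is strategyproof and loses a factor of at most $3$. We include the short argument.

\begin{algo}[\textsc{Shortlist-and-Vote}]\label{a:vote}
All ties are broken by a fixed order on locations.
\begin{enumerate}
\item Compute $S$ from the predictions by Algorithm~\ref{a:list}. If $|S|\le k$, return $S$.
\item For $s\in S$, let $n_s$ be the number of reports whose nearest point in $S$ is $s$.
\item Return $S\setminus\{s\}$, where $s$ minimizes the score $n_s\cdot d(s,S\setminus\{s\})$.
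\end{enumerate}
\end{algo}

\begin{theorem}\label{upper}
Algorithm~\ref{a:vote} is anonymous and group-strategyproof. Simultaneously for all $r<2m/3$, its ratio is at most $21\max\{1,\,m/(2m-3r)\}$.
\end{theorem}

\begin{proof}
If $|S|\le k$, the reports are ignored and Theorem~\ref{list} applies directly. Otherwise, let $s$ be the point removed under truthful reports. An agent can gain only if $s$ is its unique nearest point in $S$, and every such agent is already counted in $n_s$. Lies by these agents cannot raise the score of $s$ or lower any other score, so $s$ is still removed.

Take any $s'\in S$ and let $F=S\setminus\{s'\}$. Each agent $i$ counted in $n_{s'}$ satisfies $d(s',F)\le d(x_i,s')+d(x_i,F)\le2d(x_i,F)$. Therefore
\[
\cost(X,S\setminus\{s\})\le\cost(X,S)+n_s\,d(s,S\setminus\{s\})
\le\cost(X,F)+n_{s'}\,d(s',F)\le3\cost(X,F).
\]
By Theorem~\ref{list}, the ratio is at most $3(1+6\lambda)\le21\lambda$.
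\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
If $r\le m/4$, ignore the reports and use Lemma~\ref{small}. The ratio is at most $1+16r/m\le1+32r/(2m-3r)$. If $r>m/4$, then $\lambda\le5r/(2m-3r)$, and Theorem~\ref{upper} applies.
\end{proof}

\paragraph{Running time.}
If $(T,O)$ is only $\alpha$-approximate, then $2W$ in \eqref{trim} becomes $(1+\alpha)W$. The ratio in Theorem~\ref{upper} becomes $3+9(1+\alpha)\lambda$, and incentives are unaffected. In an explicitly given finite metric space, $k$-medians with outliers has a polynomial-time constant-factor approximation \cite{KLS}, and $q$ can be found by enumeration.

\paragraph{Supporting $\varepsilon>0$.}
Suppose that all but $r$ predictions are within distance $\varepsilon$ of the truth. Move those agents to their predicted locations. This changes $W$, and the cost of every facility set, by at most $\varepsilon n$. Applying Theorem~\ref{list} to the moved profile shows that Algorithm~\ref{a:vote} has cost $O(\lambda)(\OPT_m(X)+\varepsilon n)$.

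\subsection{The Lower Bound}

\begin{theorem}\label{lower}
Let $n,k,m$ be as in Theorem~\ref{main}. Let $t\ge1$ be an integer with $4t\le r$ and $6t\le m$, and put $s=m-6t$. There is a finite metric space in which every deterministic strategyproof mechanism has ratio at least $1+t/(s+1)$.
\end{theorem}

\paragraph{The space.}
There are three kinds of points, and facilities may be placed at any of them.
\begin{itemize}
\item Six \emph{base points} form three \emph{pairs}. The two points of a pair have opposite signs $\sigma(u)=\pm1$. The three ways of choosing two distinct pairs $A,B$ receive the weights $\omega_{AB}=\omega_{BA}\in\{1,2,3\}$, each weight being used once.
\item For each agent $i\in\{1,\dots,m\}$ and each bijection $\pi$ from the base points to $\{0,\dots,5\}$, there is a \emph{ballot point} owned by $i$. Enumerate these points as $v_1,v_2,\dots$, and let $\pi_\ell$ be the bijection of $v_\ell$.
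\item There are $k-1$ \emph{remote points}, each at distance $4m^2$ from every other point.
\end{itemize}
Base points and ballot points are called \emph{local}. For $\eta>0$, sufficiently small in terms of $m$, the distances between distinct local points are
\begin{align*}
d(u,u')&=6\eta &&\text{if $u,u'$ form a pair},\\
d(u,u')&=1+\eta\,\omega_{AB}\,\sigma(u)\sigma(u') &&\text{if $u\in A$, $u'\in B$ for pairs $A\ne B$},\\
d(v_\ell,u)&=2+\eta\,(6\ell+\pi_\ell(u)) &&\text{if $u$ is a base point},\\
d(v_\ell,v_{\ell'})&=3+\eta\,(\ell+\ell').
\end{align*}
For three distinct points that do not include a pair, the triangle inequalities are strict at $\eta=0$. For triples that include a pair, the distances from the third point to the two members differ by at most $6\eta$. Hence $d$ is a metric.

An agent at a local point ranks the local points strictly. Its own location comes first, then the other base points, and then the other ballot points \emph{in increasing order of index}. An agent at $v_\ell$ ranks the base points according to $\pi_\ell$.

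\paragraph{The predictions.}
Among agents $1,\dots,m$, there are $6t$ \emph{active} agents, with $t$ predicted at each base point. Each of the other $s$ is \emph{passive}, and is predicted at one of its own ballot points. The remaining $n-m$ agents are predicted at remote points, with at least $m$ at each.

Call a profile \emph{admissible} if all non-active agents and at least $2t$ active agents are at their predicted points, and every other agent is at a base point or at a ballot point that it owns. The predictions $P$ are $r$-accurate for every admissible profile, because $4t\le r$. We use no other profiles.

Suppose that a strategyproof mechanism has ratio $\rho<1+t/(s+1)$. In particular, $\rho<m$. On an admissible profile, the remote points together with any base point form an $m$-balanced solution of cost at most $3m$. The mechanism therefore pays less than $3m^2$. It must open all remote points and exactly one local point, which serves agents $1,\dots,m$. We call this local point the \emph{outcome} $f(X)$.

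\begin{lemma}\label{unan}
If $X$ is admissible and all active agents but at most one are located in a pair $A$, then $f(X)\in A$.
\end{lemma}

\begin{proof}
We omit terms that vanish as $\eta\to0$. An outcome in $A$ costs at most $2(s+1)$. Any other base point costs at least $(6t-1)+2s$. A ballot point hosts at most one passive agent, so it costs at least $2(6t-1)+2(s-1)\ge(6t-1)+2s$. The claim follows because
\[
\frac{6t-1+2s}{2(s+1)}=1+\frac{6t-3}{2(s+1)}>1+\frac t{s+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{base}
The outcome of every admissible profile is a base point.
\end{lemma}

\begin{proof}
Suppose that $f(X)=v_\ell$, and let $i$ own $v_\ell$. Move an active agent $j\ne i$ to a base point $u$, keeping the profile admissible. We claim that the new outcome $y$ is still $v_\ell$. At its old location, which is not $v_\ell$, agent $j$ must weakly prefer $v_\ell$ to $y$. Hence $y$ is a ballot point of index at least $\ell$. At $u$, it must weakly prefer $y$ to $v_\ell$, so this index is at most $\ell$.

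Now move all active agents other than $i$ to their predicted points, one at a time. Choose a pair $A$ in which $i$ is not predicted. Leave the $2t$ agents predicted in $A$ in place, and move the remaining active agents other than $i$ into $A$, one at a time. Every profile on the way is admissible, so the final outcome is $v_\ell$. This contradicts Lemma~\ref{unan}.
\end{proof}

For a set $Z$ of exactly $2t$ active agents, let $R(Z)$ be the set of outcomes of admissible profiles in which all members of $Z$ are at their predicted points. Call the other $4t$ active agents \emph{free}. Suppose a free agent moves between two locations that rank the base points identically. By strategyproofness and Lemma~\ref{base}, each of the two outcomes is weakly better than the other in this strict ranking, so they are equal. Moreover, every free agent has a ballot point for every ranking. Thus $f$ induces a strategyproof rule on \emph{all} profiles of the free agents' rankings of the base points, and its range is $R(Z)$.

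For a pair $A$, let $Z_A$ be the set of agents predicted in $A$.

\begin{lemma}\label{two}
For every set $Z$ of $2t$ active agents, $|R(Z)|\le2$.
\end{lemma}

\begin{proof}
Suppose that $|R(Z)|\ge3$. By Theorem~\ref{GS}, some free agent $i$ always receives its favorite point of $R(Z)$.

First consider $Z=Z_A$. Put $i$ at a point $y\in R(Z)\setminus A$, and put all other free agents in $A$. The outcome is $y$, contradicting Lemma~\ref{unan}. Hence $|R(Z_A)|\le2$ for each of the three pairs.

For general $Z$, keep everyone except $i$ at the predicted points. By moving, $i$ realizes every outcome in $R(Z)$. If $A$ is a pair in which $i$ is not predicted, this shows that $R(Z)\subseteq R(Z_A)$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We construct a set $Z$ that violates Lemma~\ref{two}. Let $a=f(P)$, let $A$ be its pair, and let $B,C$ be the other pairs. The set $R(Z_B)$ contains $a$, and by Lemma~\ref{unan} it contains some $b\in B$. Thus $R(Z_B)=\{a,b\}$. Likewise $R(Z_C)=\{a,c\}$ for some $c\in C$.

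For $u\in C$ we have
\[
d(u,b)-d(u,a)=\eta\,\sigma(u)\big(\omega_{BC}\,\sigma(b)-\omega_{AC}\,\sigma(a)\big).
\]
The expression in parentheses is nonzero, because the two weights are positive and different. Hence one point $c'\in C$ is strictly closer to $b$ than to $a$. In the same way, one point $b'\in B$ is strictly closer to $c$ than to $a$. Let $Z$ consist of the $2t$ agents predicted at $b'$ or $c'$. Clearly $a=f(P)\in R(Z)$.

Consider the profile $X$ in which $Z_B$ and the agents predicted at $c'$ stay at their predicted points, while all other active agents are at $b$. Every active agent outside $Z_B$ prefers $b$ to $a$. Start from a profile that witnesses $b\in R(Z_B)$, and move these agents to their positions in $X$ one at a time. The outcome stays in $\{a,b\}$. It cannot switch from $b$ to $a$, since the agent that just moved would gain by reporting its previous location. Hence $f(X)=b$.

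All members of $Z$ are at their predicted points in $X$, so $b\in R(Z)$. Symmetrically, $c\in R(Z)$. Thus $|R(Z)|\ge3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
If $4\le r<2m/3$, take $t=\lfloor r/4\rfloor\ge r/7$. Since $t\ge(r-3)/4$ and $2m-3r\ge1$,
\[
s+1\le\tfrac12(2m-3r)+\tfrac{11}2\le6(2m-3r),
\]
which gives the first bound. If $r\ge2m/3$, we may assume $m\ge6$ and take $t=\lfloor m/6\rfloor$. Then $s\le5$, and $1+t/6\ge m/36$.
\end{proof}

On every admissible profile, the unconstrained optimum is itself $m$-balanced. The lower bound thus persists if the mechanism is promised that the true optimum is balanced. It also persists if strategyproofness is required only between profiles for which the advice is $r$-accurate.

\section{Deterministic Mechanism Design for $2$-Facility Location on a Line}\label{line}

We now drop balancedness. Let $V=\R$ and $k=2$, and let $\OPT$ be the least cost of any two facilities.

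\subsection{The Lower Bound}

\begin{theorem}\label{linelower}
For all $n\ge r$, every deterministic strategyproof mechanism has ratio at least $\lfloor(r-1)/2\rfloor$.
\end{theorem}

\begin{proof}
Let $t=\lfloor(r-1)/2\rfloor$, and suppose that the ratio is $\rho<t$. Predict every agent at $0$. Choose disjoint groups $A$ and $B$ of $t$ agents each, and one further agent $J$. Let $F(a,b,y)$ be the output when $A$ is at $a$, $B$ is at $b$, $J$ is at $y$, and everyone else is at $0$. The advice is $r$-accurate for all these profiles.

A co-located group cannot gain by a joint move, as one sees by moving its members one at a time \cite{LSWZ}. We may therefore treat $A$, $B$ and $J$ as three strategic players. Fix $u=2t^2+10$.

\medskip\noindent\emph{Step 1: $a\in F(a,0,u)$ whenever $|a|\le tu$.}
Let $\gamma(a)=d(a,F(a,0,u))$. Strategyproofness for $A$ makes $\gamma$ $1$-Lipschitz. The profile $(0,0,u)$ has optimum zero, so $\gamma(0)=0$ and $\gamma(a)\le|a|$.

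Let $y\in F(a,0,u)$ be nearest to $a$, and suppose that $y\notin\{0,a\}$. Then $e=\min\{|y|,|y-a|\}$ satisfies $0<e\le|a|$. Agent $J$ at $y$ could report $u$, so $y\in F(a,0,y)$. On the profile $(a,0,y)$, the solution $\{0,a\}$ costs $e$. If the mechanism serves $A$ or $B$ from $y$, it pays at least $te$. Otherwise it serves both from its other facility, and pays at least $t|a|\ge te$. This contradicts $\rho<t$.

Hence $\gamma(a)/|a|\in\{0,1\}$ for $a\ne0$. By continuity, this quotient is constant on $(0,tu]$ and on $[-tu,0)$. At $|a|=tu$, the solution $\{0,a\}$ costs at most $u$, so $\gamma(a)\le\rho u<|a|$. Both constants are therefore zero. The same argument shows that $b\in F(0,b,u)$ whenever $|b|\le tu$.

\medskip\noindent\emph{Step 2: the two groups conflict.}
Let $a,b\in[-1,1]$. The solution $\{0,u\}$ costs at most $2t$, so one facility of $F(a,b,u)$ lies at or beyond $u-2t^2=10$. Call the other facility $\varphi(a,b)$. By Step~1, $\varphi(a,0)=a$ and $\varphi(0,b)=b$. Either group can secure a distance of at most $2$ by reporting $0$, so both groups are served by $\varphi(a,b)$. In particular, $\varphi(1,-1)$ is within distance $2$ of both $1$ and $-1$, and so lies in $[-1,1]$.

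When $B$ is at $-1$, group $A$ at $0$ pays $1$ per agent and cannot gain by lying. Thus $|\varphi(a,-1)|\ge1$ for all $a\in[-1,1]$. Similarly $|\varphi(1,b)|\ge1$. It follows that $\varphi(1,-1)=\pm1$, and by symmetry we may assume that it equals $1$.

Group $A$ at $\frac12$ can then secure distance $\frac12$ by reporting $1$. Hence $\varphi(\frac12,-1)\in[0,1]$, which forces $\varphi(\frac12,-1)=1$. On this profile each member of $B$ pays $2$. By reporting $0$, the group obtains $\varphi(\frac12,0)=\frac12$ and each member pays $\frac32$, a contradiction.
\end{proof}

Every comparison solution in this proof has a facility at $0$. The proof therefore also applies, with $r=n$, when the mechanism and the benchmark must both open a facility at $0$. This is the second facility location problem of \cite{BGT}, and we obtain the bound conjectured in \cite[Section~3.1.3]{QFL}.

\begin{corollary}\label{second}
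Every deterministic strategyproof mechanism that adds one facility to a fixed facility on the line has ratio at least $\lfloor(n-1)/2\rfloor$ for the social cost.
\end{corollary}

\subsection{A Matching Mechanism}

If $r=0$, we return the optimum for $P$. If $n\le3r$, we return the two extreme reports, which is strategyproof and has ratio at most $\max\{1,n-2\}\le3r$ \cite{PT}. Assume from now on that $r\ge1$ and $n>3r$.

The mechanism fixes one facility at the center of the larger predicted cluster. It leaves the other at a predicted location until some report is far enough away to show that $\OPT$ is large. It then switches to a version of the overshooting rule of \cite{LSWZ,QFL}.

\begin{algo}[\textsc{Predict-or-Overshoot}]\label{a:line}\leavevmode
\begin{enumerate}
\item Compute an $r$-trimmed solution with centers $h_1,h_2$. Assign the non-outliers to nearest centers according to their predictions, forming clusters $N_1,N_2$ with $|N_1|\ge|N_2|=\nu$. Choose coordinates so that $h_1=0\le h_2$.
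\item Let $D=h_2$ if $\nu\ge2r$, and $D=0$ otherwise. Let $K=\nu D$. Define $\theta(\ell)=2K-D$ for $\ell\le K$, and $\theta(\ell)=2\ell$ for $\ell>K$.
\item From the reports, compute $L=\max\{0,-\min_i x_i\}$ and $R=\max\{0,\max_i x_i\}$. Return $\{0,y\}$, where
\[
y=\begin{cases}
D&\text{if }\max\{L,R\}\le K\quad(\text{default}),\\
\max\{R,\theta(L)\}&\text{if }R>K\text{ and }R\ge L\quad(\text{right}),\\
-\max\{L,2K,2R\}&\text{if }L>\max\{K,R\}\quad(\text{left}).
\end{cases}
\]
\end{enumerate}
\end{algo}

The three cases are exclusive and exhaustive. Note that $K\ge2D$, and that $\theta$ is nondecreasing.

\begin{theorem}\label{lineupper}
Algorithm~\ref{a:line} is strategyproof and has ratio at most $48r+7$.
\end{theorem}

\begin{proof}
\emph{Strategyproofness.}
Fix an agent at $x$. Let $L,R$ be the truthful values, and let $L',R'$ be computed from the other reports alone. No report of this agent can bring the two values below $L',R'$.

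Suppose that $x<0$, so that $R'=R$. Only a left outcome can help this agent, and all those it can obtain lie in the ray $(-\infty,-\max\{L',2K,2R\}]$. If the truthful case is left, then $y$ is the point of this ray nearest to $x$. Otherwise $|x|\le\max\{K,R\}$, and no point of the ray is closer to $x$ than $0$ is.

Suppose that $x\ge0$, so that $L'=L$. Left outcomes do not help. All obtainable right outcomes lie in the ray $[\max\{R',\theta(L)\},\infty)$. There are three possibilities for the truthful case.
\begin{itemize}
\item \emph{Default.} Here $x\le K$, so no point at or beyond $2K-D$ is closer to $x$ than $D$ is.
\item \emph{Left.} Here $L>K$, so the default is unobtainable. Since $\theta(L)=2L>2x$, no right outcome helps.
\item \emph{Right.} Here $y$ is the point of the ray nearest to $x$. The default is obtainable only if $L,R'\le K<x$. In that event $y=\max\{x,2K-D\}$, and $y-x\le x-D$.
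\end{itemize}

\medskip\noindent\emph{Approximation.}
Let $G$ be optimal for $X$, and let $I$ be the set of correct agents. The trimmed cost is at most $\OPT$, so
\begin{equation}\label{predcost}
\sum_{i\in N_1\cap I}|x_i|+\sum_{i\in N_2\cap I}|x_i-h_2|\le\OPT .
\end{equation}
Since $n>3r$, the cluster $N_1$ has more than $r$ agents and so contains a correct one. Hence $d(0,G)\le2\,\OPT$. Among any three points of $X\cup\{0\}$, two share a nearest center in $G$. It follows that
\begin{equation}\label{three}
\text{among any three points of $X\cup\{0\}$, two are within distance $4\,\OPT$.}
\end{equation}

Let $M=\max_i d(x_i,\{0,D\})$. We claim that
\begin{equation}\label{dich}
M\le3\,\OPT\qquad\text{or}\qquad K\le4\,\OPT .
\end{equation}
This is clear if $D=0$. Otherwise $\nu\ge2r$, and both clusters contain at least $\nu/2$ correct agents. By \eqref{predcost} and the triangle inequality,
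\[
\nu\big(d(0,G)+d(D,G)\big)\le4\,\OPT .
\]
In particular, both distances are at most $2\,\OPT$. If $M>3\,\OPT$, the center of $G$ serving an agent that attains $M$ is farther than $2\,\OPT$ from both $0$ and $D$. The other center is then nearest to both. Thus $D\le d(0,G)+d(D,G)$, which gives $K\le4\,\OPT$.

Call an agent \emph{regular} if it is in $N_1\cap I$, or if $\nu\ge2r$ and it is in $N_2\cap I$. At most $4r$ agents are not regular. By \eqref{predcost}, the regular agents have total distance at most $\OPT$ to $\{0,D\}$, and at most $\OPT+K$ to $0$.

In the default case $M\le K$, so \eqref{dich} gives $M\le4\,\OPT$. The cost is then at most $(16r+1)\OPT$.

In the other two cases $M\ge K-D\ge K/2$, so \eqref{dich} gives $K\le6\,\OPT$. The regular agents therefore pay at most $7\,\OPT$ in total. Applying \eqref{three} to $-L,0,R$ gives $\min\{L,R\}\le4\,\OPT$. This bounds the cost of every agent on the opposite side of $0$ from $y$. Now consider an agent $i$ on the same side as $y$. If $y$ is the extreme report on that side, then \eqref{three}, applied to $0,x_i,y$, bounds its cost by $4\,\OPT$. Otherwise
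\[
|x_i|\le|y|\le2\max\big\{K,\min\{L,R\}\big\}\le12\,\OPT .
\]
The total cost is thus at most $7\,\OPT+4r\cdot12\,\OPT$.
\end{proof}

If the good predictions have additive error $\varepsilon$, then \eqref{predcost} holds with $\OPT+2\varepsilon n$ on the right. The same proof bounds the cost by $(48r+7)(\OPT+2\varepsilon n)$.

\section{Conclusion and Future Directions}

In general metric spaces, predictions alone tolerate corruption up to one half of the smallest cluster. Deterministic strategyproof mechanisms tolerate it up to two thirds and no further, whatever the number of facilities. Without balancedness, the deterministic ratio for two facilities on a line is linear in the number of errors, so the randomization in \cite{BGT} is necessary for a constant ratio.

The two-thirds lower bound is a worst case over metric spaces, and particular spaces can be easier. For one facility in Euclidean space, the coordinate-wise median has a constant ratio with no advice at all \cite{GJ}. We do not know the threshold for $k\ge2$ in Euclidean space, or for $k\ge3$ on the line. Nor do we know whether randomized mechanisms can pass two thirds in every metric space with a ratio independent of $k$.

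\begin{thebibliography}{99}\small
\bibitem{ABGOT} P.~Agrawal, E.~Balkanski, V.~Gkatzelis, T.~Ou and X.~Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. \emph{EC}, 2022.
\bibitem{AMS} H.~Aziz, S.~Mackenzie and M.~Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.
\bibitem{Barak} Z.~Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.
\bibitem{BGT} Z.~Barak, A.~Gupta and I.~Talgam-Cohen. MAC advice for facility location mechanism design. arXiv:2403.12181, 2024.
\bibitem{CKMN} M.~Charikar, S.~Khuller, D.~Mount and G.~Narasimhan. Algorithms for facility location problems with outliers. \emph{SODA}, 2001.
\bibitem{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{CLW} X.~Chen, M.~Li and C.~Wang. Favorite-candidate voting for eliminating the least popular candidate in metric spaces. arXiv:1911.12109, 2019.
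\bibitem{Dm} D.~Dmitriev, R.-D.~Buhai, S.~Tiegel, A.~Wolters, G.~Novikov, A.~Sanyal, D.~Steurer and F.~Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792, 2024.
\bibitem{FT} D.~Fotakis and C.~Tzamos. On the power of deterministic mechanisms for facility location games. \emph{ACM Transactions on Economics and Computation}, 2014.
\bibitem{Gib} A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 1973.
\bibitem{GJ} N.~Gravin and J.~Jia. Approximation guarantees of median mechanism in $\R^d$. \emph{STOC}, 2025.
\bibitem{Jia} J.~Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.
\bibitem{KV} P.~Kanellopoulos and A.~A.~Voudouris. Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006, 2026.
\bibitem{KLS} R.~Krishnaswamy, S.~Li and S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. \emph{STOC}, 2018.
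\bibitem{LR} H.~Lopuha\"a and P.~Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. \emph{Annals of Statistics}, 1991.
\bibitem{LLZ} P.~Lu, Z.~Luo and J.~Zhang. Design and characterization of strategy-proof mechanisms for two-facility game on a line. arXiv:2404.06252, 2024.
\bibitem{LSWZ} P.~Lu, X.~Sun, Y.~Wang and Z.~A.~Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. \emph{EC}, 2010.
\bibitem{MP} M.~Ma and B.~Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.
\bibitem{PT} A.~D.~Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 2013.
\bibitem{QFL} G.~Qin, Q.~Fang and W.~Liu. Mechanism design for facility location games under a prelocated facility. arXiv:2608.30292, 2026.
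\bibitem{Sat} M.~Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 1975.
\bibitem{SV} J.~Schummer and R.~Vohra. Strategy-proof location on a network. \emph{Journal of Economic Theory}, 2002.
\bibitem{XL} C.~Xu and P.~Lu. Mechanism design with predictions. \emph{IJCAI}, 2022.
\end{thebibliography}

\end{document}
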